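# Case-Based Representability and Learnability of Languages: A Simple Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globig and Lange proved that every indexed family of recursive languages has a fixed computable similarity measure under which each of its languages is described by finitely many positive and negative cases, and that such cases can be learned from informant. We give one short proof of both statements. The similarity of two strings is determined by the first language in an enumeration that separates them. Each target language then comes with a finite partition of the strings, and any one case from each block suffices. A learner only has to store cases that it misclassifies.

## 1 Introduction

A case-based classifier keeps some labelled examples and gives a new object the label of the most similar one. Learning with such classifiers was put into the framework of Inductive Inference in [8] and applied to formal languages in [9]. If the similarity measure is fixed in advance, two questions arise for a family of languages.

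- Can each language be described by finitely many cases?
- Can a learner select such cases from a presentation of the language?

In [5], Globig and Lange answer both questions positively for every indexed family, provided that positive and negative cases are available. In their notation, recalled below,

$$\mathbf{REPR}^{\pm}=\mathbf{IF}=\mathbf{LIM.INF}=\textbf{DE-RA-CBL.INF}$$

(Theorems 6 and 18 of [5]). This is the result we reprove. It was shown in [11] that representability holds when finiteness of the languages is decidable, and the general representability theorem also appears in the journal paper [4].¹

The proofs in [5] rest on *representative cases*, strings that are assigned a whole language to encode. The proof of Theorem 6 allocates representatives recursively, uses that every infinite language receives one, and treats finite languages separately. Billhardt's two-valued measure is based on a similar idea (cf. [1]). A second construction (Theorem 8 of [5]) allocates representatives by a pairing function and distinguishes whether the representative falls inside or outside its language. Learnability then needs a further argument, which interleaves Gold's learner [6] with a limiting search for a correct case base.

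Our proof uses no representatives. We regard the languages of the family as a list of features and compare two strings by the first feature on which they differ. Finite, co-finite and all other languages are treated alike. A single lemma yields representability in Section 3 and learnability in Section 4.1, and the learner never guesses an index or searches through case bases. Section 4.2, on which nothing else depends, covers two refinements from [5] concerning small case bases.

The ingredients are familiar from other settings. Our measure comes from the usual first-difference metric on binary sequences, applied to the characteristic function of a sequence of sets (cf. [12]). Storing misclassified examples is Hart's condensed nearest neighbour rule [7]. Nearest neighbour prediction on arbitrary sequences in totally bounded spaces was studied in [10]. In particular, Lemma 5 below is an instance of the argument with *mutually-labeling sets* of Dasgupta and So [2, 3]. Our contribution is the observation that every indexed family supplies one computable metric to which this argument applies for all of its languages at once.

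¹ We know [4] and [11] only from their abstracts, and [1] only from the account in [5]. Detailed comparisons therefore refer to [5].

## 2 Preliminaries

We use the notions of [5]. Let $\mathbb N=\{1,2,\dots\}$, let $A$ be a finite alphabet, and let $w_1,w_2,\dots$ be an effective enumeration of the set $A^+$ of non-empty strings. Languages are subsets of $A^+$. A language *separates* two strings if it contains exactly one of them.

An *indexed family* is a sequence $\mathcal L=L_1,L_2,\dots$ of non-empty languages for which "$w\in L_j$" is decidable uniformly in $w$ and $j$. We write $\mathbf{IF}$ for the class of these families.

A *case* is a pair $(w,b)\in A^+\times\{+,-\}$. It is an *$L$-case* if $b=+$ holds exactly when $w\in L$. An *informant* for $L$ is an infinite sequence $i=(s_1,b_1),(s_2,b_2),\dots$ of $L$-cases in which every $L$-case occurs. Its first $n$ terms form the segment $i[n]$.

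**Definition 1.** An indexed family $\mathcal L$ is in $\mathbf{LIM.INF}$ if there is an algorithm that, for every $L\in\mathcal L$ and every informant $i$ for $L$, maps $i[1],i[2],\dots$ to a sequence of numbers converging to some $j$ with $L_j=L$.

Gold [6] observed that $\mathbf{LIM.INF}=\mathbf{IF}$. The learner outputs the least $j$ such that $i[n]$ consists of $L_j$-cases. The least correct index is never refuted, and each smaller index eventually is.

## 3 Case-Based Representability

A *case base* is a finite set $CB$ of cases. We write $CB^+$ and $CB^-$ for the sets of its positively and negatively labelled strings. A *similarity measure* is a total computable function $\sigma:A^+\times A^+\to\mathbb Q\cap[0,1]$.

**Definition 2.** The language *represented* by $CB$ under $\sigma$ is

$$L_{st}(CB,\sigma)=\{v\in A^+\mid \exists c\in CB^+\,[\,\sigma(c,v)>0\ \wedge\ \forall c'\in CB^-\ \sigma(c,v)>\sigma(c',v)\,]\}.$$

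We say that $CB$ *misclassifies* a case if that case is not an $L_{st}(CB,\sigma)$-case. This property is decidable.

**Definition 3.** An indexed family $\mathcal L$ is in $\mathbf{REPR}^{\pm}$ if there is one similarity measure under which each $L\in\mathcal L$ is represented by a finite set of $L$-cases.

Fix an indexed family $\mathcal L$. So that any two distinct strings are separated, we interleave it with the singletons:

$$K_1,K_2,K_3,K_4,\ldots\ =\ \{w_1\},\,L_1,\,\{w_2\},\,L_2,\ldots$$

**Definition 4.** The *separation measure* of $\mathcal L$ is given by $\sigma(u,u)=1$ and, for $u\ne v$,

$$\sigma(u,v)=1-\frac1k,\qquad\text{where $k$ is least such that $K_k$ separates $u$ and $v$.}$$

The search for $k$ terminates, so $\sigma$ is a similarity measure.

Put two strings in the same *$j$-block* if none of $K_1,\dots,K_j$ separates them. This partitions $A^+$ into at most $2^j$ blocks, and

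$$u\text{ and }v\text{ lie in the same $j$-block}\iff\sigma(u,v)>1-\frac1j. \tag{1}$$

**Lemma 5.** *Let $CB$ be a finite set of $K_j$-cases. If $CB$ stores a string from the $j$-block of $v$, then $v\in L_{st}(CB,\sigma)$ iff $v\in K_j$.*

*Proof.* Let $c$ be such a string. Then $c\in K_j$ iff $v\in K_j$. Hence $K_j$ separates $v$ from every stored string $c'$ whose label is opposite to that of $c$. By (1),

$$\sigma(c,v)>1-\frac1j\ge\sigma(c',v).$$

If $v\in K_j$, then $c$ is positive, $\sigma(c,v)>0$, and $c$ beats every negative case. If $v\notin K_j$, then $c$ is negative and no positive case beats it. □

**Theorem 6.** $\mathbf{REPR}^{\pm}=\mathbf{IF}$

*Proof.* Let $L\in\mathcal L$, say $L=K_j$. Choose one $L$-case from each $j$-block. By Lemma 5, these finitely many cases represent $L$. □

The measure $\sigma$ is symmetric, unlike those used for Theorems 6 and 8 of [5]. In fact $1-\sigma$ is an ultrametric, since a language that separates $u$ and $w$ must separate $v$ from one of them.

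## 4 Case-Based Learnability

A *case selection strategy* is an algorithm that maps a segment $i[n]$ to a set $CB_n$ of cases occurring in $i[n]$. We put $CB_0=\emptyset$.

**Definition 7.** A strategy *learns* $\mathcal L$ under a similarity measure if, for every $L\in\mathcal L$ and every informant for $L$, all $CB_n$ are defined, the sequence $(CB_n)$ is eventually constant, and its limit represents $L$.

**DE-RA-CBL.INF** is the class of indexed families learned by some strategy under some measure. Here the strategy may delete cases (DE) and has random access to past cases (RA). Subclasses arise by imposing a condition for all $n$:

- **MO-RA-CBL.INF** (monotonic growth): $CB_{n-1}\subseteq CB_n$.
- **DE-LC-CBL.INF** (only the last case may be added): $CB_n\subseteq CB_{n-1}\cup\{(s_n,b_n)\}$.
- **MO-LC-CBL.INF**: both conditions.

A learner that collects all cases never reaches a final case base, so it is judged by the languages it represents.

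**Definition 8.** An indexed family $\mathcal L$ is in **CA-CBL.INF** if there is a similarity measure such that, for every $L\in\mathcal L$ and every informant $i$ for $L$, the set of all cases in $i[n]$ represents $L$ for all sufficiently large $n$.

### 4.1 Learning from Informant

The next theorem contains Theorem 18 of [5]. It also contains Theorem 19(1) of [5], whose proof is only indicated there.

**Theorem 9.** $\mathbf{IF}=\mathbf{LIM.INF}=\textbf{DE-RA-CBL.INF}=\textbf{MO-RA-CBL.INF}$

*Proof.* The first equality was shown in Section 2. For the others it suffices to learn an arbitrary indexed family $\mathcal L$ without deleting cases. Use its separation measure and the following strategy.

> If $CB_{n-1}$ misclassifies a case in $i[n]$, add the first such case. Otherwise change nothing.

Let $i$ be an informant for $L=K_j$. By Lemma 5, each added case comes from a $j$-block in which nothing is stored yet. So there are at most $2^j$ additions. The final case base misclassifies no case of $i$, since otherwise another addition would follow. As every string occurs in $i$, this case base represents $L$. □

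The strategy depends on the family only through the measure. Its access to past cases matters, because a case that is classified correctly on arrival may be misclassified later and never recur. Indeed, $\textbf{MO-LC-CBL.INF}\neq\mathbf{IF}$ (cf. Theorem 21 of [5]).

In [5], collecting all cases is shown to succeed for the family of finite and co-finite languages. Lemma 5 gives this for every indexed family.

**Corollary 10.** $\textbf{CA-CBL.INF}=\mathbf{IF}$

*Proof.* An informant for $K_j$ eventually visits each of the finitely many $j$-blocks. From then on Lemma 5 applies to every string. □

### 4.2 Case Bases of Size Two

The main result is now proved. Under the separation measure, the number of cases may grow with the index of the target. Globig and Lange also show that two cases suffice under a different measure, and they state that this measure allows learning of type **DE-LC** (Theorems 8 and 19(2) of [5]). For completeness we prove these refinements as well. The measure below is theirs, with its special value on the diagonal removed and the weights reindexed. We supply the strategy, which they omit.

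**Theorem 11.** $\textbf{DE-LC-CBL.INF}=\mathbf{IF}$. *Moreover, the strategy need never store more than one positive and one negative case.*

*Proof.* Let $\mathcal L\in\mathbf{IF}$. Identify $A^+$ effectively with $\mathbb N$, and let $h:\mathbb N\to\mathbb N$ be computable and take every value infinitely often. Put

$$\tau(u,v)=\begin{cases}1/(u+1)&\text{if $L_{h(u)}$ separates $u$ and $v$,}\\ u/(u+1)&\text{otherwise.}\end{cases}$$

All values are positive, so a single positive case represents $A^+$. If $x<u$, then every value $\tau(x,v)$ lies strictly between $1/(u+1)$ and $u/(u+1)$. Thus $u$ beats $x$ at the strings on its own side of $L_{h(u)}$, and $x$ beats $u$ at all others. Hence two $L_{h(u)}$-cases with strings $x<u$ and opposite labels represent $L_{h(u)}$.

Let $j_n$ be the output of Gold's learner on $i[n]$. The strategy stores $(s_n,b_n)$ if it has no case with label $b_n$. Otherwise it replaces its case with label $b_n$ by $(s_n,b_n)$ exactly when

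- $CB_{n-1}$ misclassifies a case in $i[n]$,
- $h(s_n)=j_n$, and
- $s_n$ exceeds all stored strings.

A case base that represents the target $L$ is never changed. If $L=A^+$, the first case already represents it. Otherwise, from some time on both labels are stored and $j_n$ is a fixed index $j$ of $L$. After that time, any replacement produces a case base representing $L$. An incorrect case base cannot persist: a case that it misclassifies eventually appears, and infinitely many strings $u$ with $h(u)=j$ are then still to come. □

## 5 Conclusion

Representability and learnability of all indexed families follow from one property of the separation measure: for each target there is a finite partition of the strings in which any stored case settles its whole block. No string has to encode a language, and the learner needs no information beyond the measure and the examples.

For the target $L_m=K_{2m}$, the partition is generated by $m$ languages and $m$ singletons. The strategy of Theorem 9 therefore stores at most $2^m+m$ cases, whatever the order of presentation. The asymmetric measure of Theorem 11 needs only two cases. It would be interesting to know how small the case bases can be made when $1-\sigma$ is required to be a metric.
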